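\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\age}{\operatorname{age}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{Detecting Character Dependencies on Dated Trees\\ without a Substitution Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

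\begin{document}
\maketitle

\begin{abstract}
Two characters are observed once, at the leaves of a phylogeny. Did they evolve independently? Likelihood tests answer this within a substitution model, and when the model is wrong a single unreplicated event can mislead them. We study the question on a known ultrametric tree, under the null hypothesis that the characters are functions of two independent Markov processes. The state spaces may be hidden and infinite, and the transition kernels may change arbitrarily with time, provided all lineages use the same kernels. We give two testers whose false positive probability is guaranteed under this null on every such tree.

The first tester has power tending to one against \emph{every} ergodic dependent pair of characters on growing supercritical birth--death trees. The second is designed for binary characters in Pagel's model with rates bounded above and below and a consistent affinity of fixed strength. For these alternatives we determine the minimax error on \emph{every} ultrametric tree $T$. Up to a constant factor it is $\exp(-\Theta(N(T)))$, where $N(T)$ is an explicit integral that counts the independent replicates the tree offers. The lower bound holds even when the null model is known exactly, so giving up the model costs only a constant factor in the exponent. A key tool is a regularity theorem: the law of a character on a small tree has bounded variation in the node ages, with a bound that does not depend on the process.
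\end{abstract}

\section{Introduction}\label{sec:intro}

Whether two characters have influenced each other's evolution is one of the basic questions of comparative biology. The characters may be positions in a molecule, or traits such as diet and mating system. The data are their states in $n$ living species. These are not $n$ independent observations, because related species inherit states from common ancestors~\cite{Fe85}. They form a single sample of a stochastic process on a tree.

The standard tests for discrete characters are those of Maddison~\cite{Ma90} and Pagel~\cite{Pa94}. Pagel's test compares a pair of independent two-state Markov chains with a joint chain on four states. Chakrabarty, Kannan and Tian~\cite{CKT} asked for a procedure with provable guarantees. They showed that counting joint states at the leaves detects dependence when the independent transition matrices are doubly stochastic and sufficiently contracting, and the dependence pushes in a consistent direction on all edges. Their tester does not need the tree, and their matrices may differ from edge to edge.

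A null hypothesis under which each character is itself a Markov chain is hard to defend once dependence is admitted at all. If $X$ depends on some third character that was not measured, then $X$ is in general not Markov, even when it has nothing to do with $Y$ (compare Grafen and Ridley~\cite{GR97}). One change in the unmeasured character can alter the behavior of $X$ throughout a clade. If $Y$ happens to have changed near the base of that clade, a likelihood test may report overwhelming evidence from one coincidence. Maddison and FitzJohn~\cite{MF15} documented this failure and called it an unsolved challenge; see also~\cite{UZP18}. Later proposals add a few hidden rate classes to the model~\cite{BB23} or count the inferred changes as a diagnostic~\cite{GO21}, and are evaluated by simulation. The older method of pairwise comparisons~\cite{Fe85,RN95,Ma00} uses pairs of species joined by disjoint paths. It avoids the failure, but has been criticized for discarding data and lacking power.

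This leaves two questions. \emph{Can independence be tested with no substitution model, in a way that misses no kind of dependence? And how many independent replicates does a given phylogeny contain?} We address both for a known dated tree whose leaves are contemporaneous.

Our first tester answers the first question on birth--death trees. It is valid whatever hidden processes drive the two characters, and it eventually detects every ergodic dependence. The dependence need not have a direction, and need not be visible in any one leaf or pair of leaves. The tester compares small subtrees whose node ages are close but not equal. This resembles conditional independence testing, with the node ages as the conditioning variable. That problem admits no useful test in general~\cite{SP20}, and binning methods assume smoothness~\cite{NBW21}. Our main observation is that branching supplies the needed regularity by itself.

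Our second result answers the second question for binary characters with a consistent affinity, a continuous-time analogue of the directional drift of~\cite{CKT}. The number of replicates is
\begin{equation}\label{eq:N}
N(T)=\int_{p\in T:\ \age(p)\le 1}\min\{1,L(p)\}\,dp,
\end{equation}
where $L(p)$ is the total branch length below the point $p$, and time is scaled so that rates are at most one. Informally, $N(T)$ counts the recent changes in one character that have a change in the other somewhere below them. It can be far smaller than both the number of species and the total branch length. A form of pairwise comparison attains the optimal error exponent up to a constant factor, on every tree. Effective sample sizes of phylogenies have been studied for Gaussian traits~\cite{An08,Ba16}, and there are consistency results for the rate of one binary character~\cite{HDMS}. We know of no earlier matching bounds for the present problem on arbitrary trees.

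Several ingredients are borrowed. Disjoint pairs of leaves come from the comparative literature above, and are used for concentration in~\cite{MR13,HDMS}. Choosing pairs that differ in one character is proposed in~\cite{RN95,Ma00}. Measuring dependence by a covariance in Hilbert space is from~\cite{GBSS05}. Averaging and multiplying nonnegative statistics of mean at most one is the method of e-values~\cite{VW21}, applied to independence testing in~\cite{PBKR23}. For time series, a test that assumes only stationarity of one series is given in~\cite{YS24}. It uses time shifts, a symmetry that a general phylogeny does not have.

\section{Preliminaries and Statement of Results}\label{sec:prelims}

\noindent{\bf Dated Trees.}
A \emph{dated tree} $T$ is a finite rooted binary tree in which every leaf has age $0$ and every node is older than its children. An edge is a segment whose length is the difference of the ages of its ends. Integrals over $T$ are with respect to length. The \emph{top} of a set of leaves is their most recent common ancestor, and their \emph{span} is the union of the paths from the top to these leaves.

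A \emph{shape} $\sigma$ is a rooted binary tree with $r$ ordered leaves. A \emph{dating} $s$ of $\sigma$ is a vector of $r-1$ ages that makes it a dated tree. A \emph{copy} of $(\sigma,s)$ in $T$ is an $r$-tuple of leaves whose span, after suppressing nodes with one child, is $(\sigma,s)$. Copies are \emph{$u$-separated} if any two leaves from different copies have a top older than $u$.

A sequence of dated trees is \emph{rich} if the following holds for every shape with $r\ge2$, every nonempty open set $O$ of its datings, and all $u$ and $m$: all but finitely many of the trees contain $m$ $u$-separated copies with datings in $O$. The next claim is proved in Appendix~\ref{sec:rich}.

\begin{claim}\label{clm:rich}
Let $T_j$ be the genealogy of the individuals alive at time $j$ in a linear birth--death process whose birth rate exceeds its death rate. Almost surely on survival, $(T_j)$ is rich.
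\end{claim}

\noindent{\bf Stochastic Model of Evolution.}
A \emph{lineage process} is a Markov process $(Z_t)_{t\ge0}$ on a standard Borel space, indexed by age and running toward the present. It is given by transition kernels $P_{t,u}$, $t\ge u$, satisfying the Chapman--Kolmogorov equations, and by laws $\pi_t$ with $\pi_tP_{t,u}=\pi_u$. To run it on a tree with root age $H$, draw the root state from $\pi_H$. At each branching both children inherit the state and continue independently. A process specified only from the root onward is extended to older ages as a constant, so any root law is allowed. A \emph{character} is a real-valued measurable function of the state at age $0$. Finite alphabets are coded as numbers.

The null hypothesis $\Ind$ is that $X$ and $Y$ are characters of two independent lineage processes. We assume nothing about stationarity, reversibility, mixing or rates. The hidden state may hold other characters, a randomly varying rate of the lineage, or its history. We do assume, by fixing $T$ first, that the characters do not affect speciation or sampling. A random rate shared by $X$ and $Y$ counts as a source of dependence.

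\medskip\noindent{\bf The Dependence Models.}
In the \emph{general model}, $X$ and $Y$ are two characters of one lineage process. Put $\cF_t=\sigma(Z_u:u\ge t)$. The pair is \emph{ergodic} if $\bigcap_t\cF_t$ is trivial. It is \emph{dependent} if, for some shape, the leaf vectors of $X$ and $Y$ fail to be independent on a set of datings of positive Lebesgue measure. The node ages of a birth--death tree have a density given its shape. So a pair that is not dependent in this sense is almost surely independent on that tree.

The \emph{affinity model} is a class of Pagel's chains on $\{0,1\}^2$. In state $(x,y)$, the character $X$ flips at rate $\mu_X(x|y)$ and $Y$ flips at rate $\mu_Y(y|x)$. They never flip together. Let
\[
\alpha_x=\mu_X(x|1-x)-\mu_X(x|x),\qquad \beta_y=\mu_Y(y|1-y)-\mu_Y(y|y)
\]
be the extra rates caused by disagreement. For $\delta,\kappa\in(0,\frac12]$, the class $\Aff(\delta,\kappa)$ consists of the chains, with any root law, whose eight rates lie in $[\kappa,1]$ and which satisfy
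\[
0\le\alpha_x,\beta_y\le\delta/\kappa\quad\text{and}\quad\alpha_x+\beta_y\ge\delta\qquad\text{for all }x,y.
\]
As in~\cite{CKT}, every joint state feels a drift of order $\delta$ in one preferred direction.

\medskip\noindent{\bf Statement of Results.}
A tester has \emph{level} $\eps$ if it outputs `dependent' with probability at most $\eps$ under every member of $\Ind$. The two algorithms are given in \S\ref{sec:testers}.

\begin{theorem}\label{thm:general}
Let $0<\eps<1$. Algorithm {\bf Matched Subtrees} has level $\eps$ on every dated tree. For every ergodic dependent pair and every rich sequence of trees, it outputs `dependent' with probability tending to one.
\end{theorem}

For example, let $X$ and $Y$ be any functions of a stationary irreducible finite-state chain. The pair is ergodic. Its leaf laws are continuous in the node ages, so it is dependent as soon as independence fails on a single dated tree. The conclusion then holds for any root law, since that law is at most a constant multiple of the stationary one.

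For the second result recall $N(T)$ from~\eqref{eq:N}, and put
\[
N_\delta(T)=\int_{\age(p)\le1}\min\{1,\delta^2L(p)\}\,dp\ \le\ N(T).
\]

\begin{theorem}\label{thm:affinity}
There are constants $c=c(\kappa)>0$ and $C<\infty$, with $C$ absolute, such that the following hold for every dated tree $T$ and all $\delta,\kappa\in(0,\frac12]$.
\begin{enumerate}
\item[(i)] For $0<\eps<1$, Algorithm {\bf Contrasting Pairs}, with parameters chosen from $T,\delta,\kappa$, has level $\eps$. Under every member of $\Aff(\delta,\kappa)$ it outputs `independent' with probability at most $(3/\eps)\exp(-c\delta^2N(T))$.
\item[(ii)] There are a pair of independent symmetric two-state chains and a member of $\Aff(\delta,\kappa)$ such that the two error probabilities of any tester sum to at least $\frac14\exp(-CN_\delta(T))$.
\end{enumerate}
\end{theorem}

Let $\operatorname{err}(T)$ be the infimum, over testers, of the worst error under $\Ind$ plus the worst error under $\Aff(\delta,\kappa)$. Taking $\eps=\exp(-c\delta^2N(T)/2)$ gives the following.

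\begin{corollary}\label{cor:main}
For every dated tree, $\frac14e^{-CN(T)}\le\operatorname{err}(T)\le4e^{-c\delta^2N(T)/2}$. For fixed $\delta$ and $\kappa$, affinity can therefore be detected consistently along a sequence of trees if and only if $N(T)\to\infty$. Both statements remain true if $\Ind$ is replaced by Pagel's null hypothesis of two independent two-state chains.
\end{corollary}

Here are three examples with $n$ leaves.
\begin{enumerate}
\item Suppose $\Omega(n)$ lineages are present at age $1$. Then $N=\Omega(n)$, while always $N_\delta\le\delta^2n/2$. The exponent is $\Theta(\delta^2n)$, which is sharp in $\delta$ as well.
\item Take the complete binary tree with $n=2^h$ whose internal nodes at depth $j$ have age $2^{-j}$. As in the coalescent, order $1/t$ lineages are present at age $t$. The total length is $h+1$. The edges below depth $j\le h-2$ have total length $1$, and $L=\Theta(2^{-j}(h-j))$ on them. Hence $N=\log_2\log_2n+O(1)$, and the optimal error for fixed $\delta,\kappa$ is $(\log n)^{-\Theta(1)}$.
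\item Take two nearly star-shaped radiations of age about $n^{-1/2}$, on stems of length $1$, whose remaining internal edges have total length at most $1$. The total length is of order $\sqrt n$, but $N=O(1)$. No tester is consistent.
\end{enumerate}
For arbitrary trees and $\delta\to0$ a gap remains between $\delta^2N$ and $N_\delta$, and we leave it open. We have not tried to optimize constants, and Theorem~\ref{thm:general} gives no rate.

\medskip\noindent{\bf The Role of the Assumptions.}
Our setting and that of~\cite{CKT} are incomparable, because we use the tree and require common kernels. Without a substitution model neither requirement can simply be dropped. If each edge may have its own fixed kernel, any data set is produced with certainty by two independent characters. If the tree is unknown, group the leaves of a binary data set into at most four clades by joint state, all younger than $1$ and with stems crossing age $1$. Let each character be redrawn by a fair coin at age $1$ and stay constant afterwards. The data then have null probability at least $2^{-8}$, so a tester of level $\eps$ on all trees has power at most $256\eps$.

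Some restriction on the alternatives is also needed in each theorem. Without ergodicity, $X=Y$ could be one coin tossed in the infinite past, which is a mixture of two null laws. Without affinity, let the joint state move around the cycle $00,10,11,01$ at rate $a$ forward and rate $b\ne a$ backward. The eigenvalues are $0$, $-2(a+b)$ and $-(a+b)\pm\mathrm i(a-b)$. If all edge lengths are multiples of $2\pi/|a-b|$, every transition matrix equals that of two independent chains with rate $(a+b)/2$, however large $N(T)$ is.

\section{The Testers, Analysis Roadmap, and Technical Challenges}\label{sec:testers}

Both testers compute a statistic $\cE\ge0$ whose mean under $\Ind$ is at most $1$. They output `dependent' if $\cE\ge1/\eps$ and `independent' otherwise. The level then follows from Markov's inequality.

Both use the following \emph{pairing rule}. Mark some nodes, none an ancestor of another. Each marked node sends a token to its parent. A node that receives two tokens pairs their senders, and a node that receives one passes it on. At most one marked node stays unpaired, and the paths joining the pairs are edge-disjoint. An edge carries a token exactly when an odd number of marked nodes lie at or below its lower end.

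Let $\Phi$ map $\R$ to the unit sphere of a separable Hilbert space, with $\langle\Phi(x),\Phi(x')\rangle=e^{-(x-x')^2}$. For a vector put $\Phi(x_1,\dots,x_r)=\Phi(x_1)\otimes\dots\otimes\Phi(x_r)$. The mean of $\Phi$ determines a law on $\R^r$. Indeed, the squared distance between two such means is the integral, against a Gaussian density, of the squared modulus of the difference of the characteristic functions.

Given positive integers $\tau$ and $k$, let $t_j=j\tau/k$. A \emph{box} $q$ for a shape assigns to each internal node $v$ an index $q_v\in\{1,\dots,k\}$, strictly decreasing from parent to child. We identify $q$ with the set of datings that have $t_{q_v-1}<s_v\le t_{q_v}$ for all $v$. A shape with $r$ leaves has at most $k^{r-1}$ boxes. Fix positive weights $w_{\sigma,\tau}$ summing to $1$ over all shapes with $r\ge2$ and all $\tau$.

\medskip\noindent
\fbox{\begin{minipage}{.96\textwidth}
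{\em Algorithm} {\bf Matched Subtrees}\\
\underline{Input:} $T$, and the values of $X$ and $Y$ at its leaves.

\smallskip
1. For each $\sigma$, $\tau$ and $i\ge1$, put $k=4^i$, $m=k^2$ and $u=\tau k$. Call a box $q$ \emph{filled} if $T$ has $2m$ $u$-separated copies of $\sigma$ with datings in $q$.

2. For each filled box choose $2m$ such copies, using $T$ only. Pair their tops by the pairing rule to obtain pairs $(A_j,B_j)$. Put
\[
C_q=\frac1{2m}\sum_{j=1}^m\big(\Phi(X_{A_j})-\Phi(X_{B_j})\big)\otimes\big(\Phi(Y_{A_j})-\Phi(Y_{B_j})\big).
\]
3. Put $W_{\sigma,\tau,i}=k^{1-r}\sum_{q\text{ filled}}\|C_q\|$ and $\cE=\sum_{\sigma,\tau,i}w_{\sigma,\tau}\,2^i\,W_{\sigma,\tau,i}/(2r)$.
\end{minipage}}
\medskip

On any given tree only finitely many terms are nonzero.

A \emph{block} $(A,b)$ consists of a nonempty ordered set $A$ of leaves below one child of some node, and a leaf $b$ below the other child. Its top and span are those of $A\cup\{b\}$. Blocks are \emph{disjoint} if their spans share no edge.

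\medskip\noindent
\fbox{\begin{minipage}{.96\textwidth}
{\em Algorithm} {\bf Contrasting Pairs}\\
\underline{Input:} $T$, and the values of binary characters $X$ and $Y$ at its leaves.\\
\underline{Parameters:} Disjoint blocks, chosen without looking at the characters, and $\theta\in(0,\frac12]$.

\smallskip
1. In each block $(A,b)$ let $a$ be the first leaf of $A$ with $Y_a\ne Y_b$. Put $S=(X_a-X_b)(Y_a-Y_b)$, or $S=0$ if there is no such leaf.

2. Let $\cE_1$ be the product of $1+\theta S$ over the blocks. Define $\cE_2$ in the same way with $X$ and $Y$ exchanged. Put $\cE=(\cE_1+\cE_2)/2$.
\end{minipage}}
\medskip

A block with $S\neq0$ contains a change in each character. So this tester never reports dependence unless each character has changed at least $\log_2(1/\eps)$ times.

The analysis of both testers starts from the following lemma.

\begin{lemma}\label{lem:expose}
Consider $m$ sets of at least two leaves each, with edge-disjoint spans, ordered so that their tops $v_1,\dots,v_m$ have nonincreasing ages. Run a lineage process on $T$. There is a filtration $(\cG_j)$ such that the states at the nodes of the $j$th span are $\cG_j$-measurable, the state at $v_j$ is $\cG_{j-1}$-measurable, and, given $\cG_{j-1}$, the $j$th span carries a fresh run of the process from that state.
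\end{lemma}
\begin{proof}
Let $\cG_{j-1}$ be generated by the states at $v_j$ and at the nodes of the first $j-1$ spans, omitting $v_j$ when $j=m+1$. By the Markov property it suffices to show that none of these nodes is strictly below $v_j$. An earlier span is connected, and its top is not strictly below $v_j$. If it had a node strictly below $v_j$, it would contain one of the two child edges of $v_j$. But both of these edges belong to the $j$th span.
\end{proof}

The challenge for the first tester is that paired copies have different node ages, so their characters have different laws. The process may be discontinuous in time, and the difference can be large in any particular box. In \S\ref{sec:ages} we show that it is $O(r/k)$ on average over the boxes, for every process. Theorem~\ref{thm:general} follows in \S\ref{sec:general}.

The challenge for the second tester is to use all the information in an arbitrary tree. Pairs of leaves fixed in advance do not suffice. In the second example above, any fixed family of disjoint pairs contains, in expectation, at most $\sum_j2^j(2\cdot2^{-j})^2\le8$ pairs that differ in both characters. Searching a whole block for a change in $Y$ removes this obstacle. In \S\ref{sec:affinity} we pack any tree with blocks of total value $\Omega(N(T))-O(1)$, compute the signal in one block, and prove the lower bound.

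\section{Bounding the Effect of Node Ages}\label{sec:ages}

Fix a lineage process and a measurable map $\phi$ from its state space to the unit ball of a separable Hilbert space. Take a shape $\sigma$ with dating $s$, and an age $t$ at least that of its root. Attach a stem reaching up to age $t$. Let $U^s_t$ be the expectation of the tensor product of $\phi$ over the leaves, given that the stem starts in state $Z_t$. We regard all the $U^s_t$ as random variables on the probability space of one lineage $(Z_t)$.

These variables have norm at most $1$. By the Markov property, $U^s_t$ is an $(\cF_t)$-martingale as $t$ decreases. If the root has age $h$ and its two subtrees have datings $s'$ and $s''$, then conditional independence of the children gives
\begin{equation}\label{eq:branch}
U^s_h=U^{s'}_h\otimes U^{s''}_h .
\end{equation}

\begin{theorem}\label{thm:ages}
For every lineage process, every $\phi$, every shape with $r$ leaves and all $\tau,k$, there are numbers $\omega_q\ge0$ with $\sum_q\omega_q\le(r-1)k^{r-2}$ such that
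\[
\Exp\|U^{s}_t-U^{\tilde s}_t\|\le2\omega_q\qquad\text{for every box $q$, all $s,\tilde s\in q$ and all $t\ge\tau$.}
\]
\end{theorem}
\begin{proof}
Let $\bar q$ be the dating with $\bar q_v=t_{q_v}$. We construct $\omega_q$ by induction on $r$ so that
\begin{equation}\label{eq:ind}
\Exp\|U^s_t-U^{\bar q}_t\|\le\omega_q\qquad\text{for all $s\in q$ and all $t$ at least the root age of $\bar q$.}
\end{equation}
The theorem then follows from the triangle inequality. For $r=1$ there is one empty box, and we take $\omega_q=0$.

Let $r\ge2$. A box $q$ consists of a root index $j$ and boxes $q',q''$ for the two subtrees, which have $r'$ and $r''$ leaves. Write $F_t=U^{\bar q'}_t$ and $G_t=U^{\bar q''}_t$. Indices decrease strictly, so these martingales are defined for all $t\ge t_{j-1}$. Let $s\in q$ have root age $h\in(t_{j-1},t_j]$. By~\eqref{eq:branch} and the induction hypothesis,
\[
\Exp\|U^s_h-F_h\otimes G_h\|\le\omega_{q'}+\omega_{q''}.
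\]
Next we move the root from age $h$ to age $t_j$. Since $F$ and $G$ are martingales,
\[
\Exp[F_h\otimes G_h\mid\cF_{t_j}]-F_{t_j}\otimes G_{t_j}
=\Exp\big[(F_h-F_{t_j})\otimes(G_h-G_{t_j})\mid\cF_{t_j}\big].
\]
The expected norm of the right side is at most $\frac12\Exp\|F_h-F_{t_j}\|^2+\frac12\Exp\|G_h-G_{t_j}\|^2$. Martingale increments are orthogonal, so this is at most
\[
g(q',q'',j):=\tfrac12\big(\Exp\|F_{t_{j-1}}\|^2-\Exp\|F_{t_j}\|^2\big)+\tfrac12\big(\Exp\|G_{t_{j-1}}\|^2-\Exp\|G_{t_j}\|^2\big).
\]
Now $F_{t_j}\otimes G_{t_j}=U^{\bar q}_{t_j}$, and conditional expectation does not increase expected norms. Hence~\eqref{eq:ind} holds with $\omega_q=\omega_{q'}+\omega_{q''}+g(q',q'',j)$.

For fixed $q'$ and $q''$, the sum of $g$ over the admissible $j$ telescopes to at most $1$. There are at most $k^{r'-1}k^{r''-1}=k^{r-2}$ choices of $(q',q'')$. Each $q'$ occurs in at most $k^{r''}$ boxes and each $q''$ in at most $k^{r'}$. Therefore
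\[
\sum_q\omega_q\le(r'-1)k^{r-2}+(r''-1)k^{r-2}+k^{r-2}=(r-1)k^{r-2}.\qedhere
\]
\end{proof}

\section{Analysis of the Tester in the General Model}\label{sec:general}

For a pair of characters run on the dated tree $(\sigma,s)$, with leaf vectors $X$ and $Y$, put
\[
\Gamma(s)=\Exp[\Phi(X)\otimes\Phi(Y)]-\Exp\Phi(X)\otimes\Exp\Phi(Y).
\]
This vanishes exactly when the two vectors are independent. Let $D_\tau$ be the set of datings of $\sigma$ with root age at most $\tau$, and let $\gamma_{\sigma,\tau}=\tau^{1-r}\int_{D_\tau}\|\Gamma(s)\|\,ds$. We check below that the integrand is measurable. Theorem~\ref{thm:general} follows from two contrasting lemmas.

\begin{lemma}\label{lem:null}
Under $\Ind$, on every dated tree, $\Exp W_{\sigma,\tau,i}\le2r/4^i$.
\end{lemma}

\begin{lemma}\label{lem:alt}
Fix an ergodic pair, $\sigma$ and $\tau$. There is a sequence $e_i\to0$ such that $\Exp|W_{\sigma,\tau,i}-\gamma_{\sigma,\tau}|\le e_i$ on every tree in which all the boxes for $(\sigma,\tau,i)$ are filled.
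\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:general}}]
Under $\Ind$, Lemma~\ref{lem:null} gives $\Exp\cE\le\sum_{\sigma,\tau,i}w_{\sigma,\tau}2^{-i}=1$.

For an ergodic dependent pair, choose $\sigma$ and $\tau$ with $\gamma=\gamma_{\sigma,\tau}>0$. Take any $i$ so large that $w_{\sigma,\tau}2^i\gamma/(4r)\ge1/\eps$. There are finitely many boxes and each has nonempty interior. So in a rich sequence all of them are eventually filled. From then on the tester errs only if $W_{\sigma,\tau,i}<\gamma/2$, which has probability at most $2e_i/\gamma$. Since $i$ can be taken arbitrarily large, the error probability tends to zero.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:null}}]
Condition on $Y$, which does not change the law of the process behind $X$. Apply Theorem~\ref{thm:ages} to that process with $\phi=\Phi(X)$. Fix a filled box $q$, and write $C_q=\frac1{2m}\sum_j\Delta_j\otimes\Delta'_j$, where $\Delta_j$ is the difference for $X$ and $\Delta_j'$ is the difference for $Y$. Both have norm at most $2$, and $\Delta'_j$ is now fixed.

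The tops of the chosen copies have age at most $\tau\le u$, so by separation none is an ancestor of another. The pairing rule therefore gives sets $A_j\cup B_j$ with edge-disjoint spans. Order them as in Lemma~\ref{lem:expose}, and put $\bar\Delta_j=\Exp[\Delta_j\mid\cG_{j-1}]$.

The top $v_j$ has some age $t>u\ge\tau$, and its state has law $\pi_t$. Thus $\bar\Delta_j$ has the law of $U^s_t-U^{\tilde s}_t$, where $s,\tilde s\in q$ are the datings of $A_j$ and $B_j$. It follows that $\Exp\|\bar\Delta_j\|\le2\omega_q$. The terms $(\Delta_j-\bar\Delta_j)\otimes\Delta'_j$ are martingale differences with mean square norm at most $16$. Hence
\[
\Exp\|C_q\|\le\frac{\sqrt{16m}}{2m}+\frac{m\cdot2\omega_q\cdot2}{2m}=\frac2k+2\omega_q .
\]
Summing over boxes gives $\Exp W_{\sigma,\tau,i}\le2/k+2(r-1)/k=2r/k$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:alt}}]
Apply Theorem~\ref{thm:ages} with $\phi$ equal to $\Phi(X)$, to $\Phi(Y)$ and to $\Phi(X)\otimes\Phi(Y)$. Call the martingales $U$, $V$ and $J$. After reordering tensor factors, $\Gamma(s)=\Exp J^s-\Exp U^s\otimes\Exp V^s$. Let $\omega_q$ be the sum of the three bounds, so that $\sum_q\omega_q\le3(r-1)k^{r-2}$. For $u\ge\tau$ and $s\in D_\tau$ put
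\[
\rho_u(s)=\Exp\|U^s_u-\Exp U^s\|+\Exp\|V^s_u-\Exp V^s\|+\Exp\|J^s_u-\Exp J^s\|\le6 .
\]

On a box $q$, the functions $\|\Gamma\|$ and $\rho_u$ oscillate by at most $4\omega_q$. This holds for every $k$, and the boxes cover $D_\tau$ up to volume $O(1/k)$. So both functions are Riemann integrable. This step does not use ergodicity. By ergodicity and backward martingale convergence in Hilbert space, $\rho_u(s)\to0$ for each $s$ as $u\to\infty$. By dominated convergence, $\int_{D_\tau}\rho_u\to0$.

Fix a box $q$ and any $s\in q$. Condition on the states at all points of $T$ of age $u$. The $2m$ copies descend from distinct such points, so they become independent. Each summand of $C_q$ has norm at most $4$. The expected distance of $C_q$ from its conditional mean is therefore at most $2/\sqrt m=2/k$. The conditional mean of the summand for a pair $(A,B)$ is
\begin{equation}\label{eq:condmean}
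J(A)+J(B)-U(A)\otimes V(B)-U(B)\otimes V(A).
\end{equation}
Here $U(A)$ is $U_u$ for the dating of $A$, evaluated at the state of the ancestor of $A$ at age $u$, and the other terms are defined likewise. That dating lies in $q$, so
\[
\Exp\|U(A)-\Exp U^s\|+\Exp\|V(A)-\Exp V^s\|+\Exp\|J(A)-\Exp J^s\|\le2\omega_q+\rho_u(s).
\]
The same holds for $B$. Thus~\eqref{eq:condmean} is within expected distance $2(2\omega_q+\rho_u(s))$ of $2\Gamma(s)$, and
\[
\Exp\|C_q-\Gamma(s)\|\le2/k+2\omega_q+\rho_u(s).
\]
Average over $s\in q$, a set of volume $(\tau/k)^{r-1}$, and sum over the boxes. This gives
\[
\Exp\Big|W_{\sigma,\tau,i}-\tau^{1-r}\int_{\bigcup q}\|\Gamma\|\Big|\le\frac{2+6(r-1)}k+\tau^{1-r}\int_{D_\tau}\rho_u .
\]
As $i\to\infty$ both $k$ and $u$ tend to infinity. The right side tends to zero, and the normalized integral on the left tends to $\gamma_{\sigma,\tau}$. Neither depends on $T$.
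\end{proof}

\section{The Affinity Model}\label{sec:affinity}

Put $\lambda=\kappa^2/2000$. For a block, let $h$ be the age of its top and $M$ the length of its span. We use two kinds of blocks, and give each a \emph{value} $\nu$.
\begin{itemize}
\item A \emph{short} block has $h\le\lambda$ and $M\le3\lambda$. Its value is $\nu=hM$.
\item A \emph{tall} block has $h>\lambda$ and $|A|=1$. Its value is $\nu=1$.
\end{itemize}

\begin{lemma}\label{lem:pack}
Every dated tree has a family of disjoint blocks, each short or tall, of total value at least $\lambda(N(T)-4)/18$.
\end{lemma}

\begin{lemma}\label{lem:signal}
There is $c_1=c_1(\kappa)\in(0,1]$ with the following property. Take a member of $\Aff(\delta,\kappa)$ with $\beta_0,\beta_1\ge\delta/2$, and run it on a short or tall block from any state at the top. Then $\Exp S\ge c_1\delta\nu$ and $\Exp S^2\le7\nu$.
\end{lemma}

We deduce the upper bound from these lemmas before proving them.

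\begin{proof}[{\bf Proof of Theorem~\ref{thm:affinity}(i)}]
Use the blocks of Lemma~\ref{lem:pack}, ordered as in Lemma~\ref{lem:expose}, and take $\theta=c_1\delta/28$.

Under $\Ind$, condition on $Y$. This fixes the leaf $a$ in each block. The leaves $a$ and $b$ have the same age, so $X_a$ and $X_b$ have the same law given the hidden state at the top. By Lemma~\ref{lem:expose}, each $S$ has conditional mean zero given the earlier ones. Hence $\Exp\cE_1=1$, and by symmetry $\Exp\cE_2=1$.

Under $\Aff(\delta,\kappa)$ we have $\min_x\alpha_x+\min_y\beta_y\ge\delta$. By symmetry we may assume $\beta_0,\beta_1\ge\delta/2$. For $z\ge-\frac12$ we have $1/(1+z)\le1-z+2z^2$. Apply Lemma~\ref{lem:expose} to the joint chain. Then Lemma~\ref{lem:signal} gives, for the $j$th block,
\[
\Exp\big[(1+\theta S)^{-1}\mid\cG_{j-1}\big]\le1-\theta c_1\delta\nu+14\theta^2\nu\le\exp(-c_1^2\delta^2\nu/56).
\]
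With $c=c_1^2\lambda/1008$ we get $\Exp[1/\cE_1]\le e^{-c\delta^2(N-4)}\le\frac32e^{-c\delta^2N}$. The tester errs only if $1/\cE_1>\eps/2$, and Markov's inequality finishes the proof.
\end{proof}

We will use the following fact several times. It holds because the number of lineages can only grow toward the present.

\begin{fact}\label{fact:length}
Let $Q$ be a union of paths from a point of age $h$ down to leaves, with total length $M$. For $t\le h$, the part of $Q$ younger than $t$ has length at least $tM/h$. Consequently $\int_Q(h-\age(p))\,dp\ge hM/2$.
\end{fact}

\subsection{Packing the tree with blocks}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:pack}}]
If $T$ has total length at most $\lambda$, then $N\le1$ and the empty family will do. Otherwise let $\mathcal V$ be the largest total value of a family of disjoint short or tall blocks.

Call two leaves equivalent if their top has age at most $\lambda$. Call the classes \emph{groups}, and let $m$ be their number. Put $F=\{p:L(p)\le\lambda\}$ and $K=\{p:\age(p)\le\lambda,\ L(p)>\lambda\}$. At most $m$ lineages are present at any age above $\lambda$, so
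\begin{equation}\label{eq:split}
N\le m+\int_FL+\len(K).
\end{equation}
We bound each term by exhibiting a family of blocks.

\smallskip\noindent\emph{The first term.} Pick one leaf from each group and apply the pairing rule. This gives $\lfloor m/2\rfloor$ tall blocks. Hence $m\le2\mathcal V+1$.

\smallskip\noindent\emph{The second term.} For each edge from a parent $u$ to a child $v$ with $L(v)\le\lambda<L(u)$, the points of $F$ on this edge or below $v$ form a \emph{twig} with \emph{base} $v$. The twigs partition $F$, and no base is an ancestor of another. If a twig has length $\ell$ and reaches up to age $g$, then $g\le\ell\le\lambda$. In particular its leaves lie in one group. The points of a twig at any one age have total $L$ at most $\ell$, so the twig contributes at most $g\ell$ to $\int_FL$.

Apply the pairing rule to the bases in each group separately. For each pair, let $A$ be the leaves of the longer twig and let $b$ be any leaf of the other. These blocks are disjoint. They are short, since $h\le\lambda$ and $M\le\lambda+2h$. For both twigs of a pair we have $h\ge g$ and $M\ge\ell$. So $hM$ is at least half the sum of their contributions. At most $m$ twigs stay unpaired, and therefore $\int_FL\le2\mathcal V+m$.

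\smallskip\noindent\emph{The third term.} Call a twig \emph{full} if $\ell\ge\lambda/2$. We claim that each $p\in K$ in the interior of an edge has the base of a full twig below it. Let $v$ be the lower end of that edge. If $L(v)\le\lambda$, then $v$ is the base of a twig of length $\lambda$. Otherwise take a youngest node at or below $v$ with $L>\lambda$. Both its children are bases, and one of the two twigs is full.

Keep each full twig independently with probability $\frac12$. Pair the kept twigs within each group, and form short blocks as before. Each $p$ as above has an odd number of kept bases below it with probability $\frac12$. In that case $p$ lies on the path of a pair or above the unpaired base of its group. The points of $K$ of the second kind have total length at most $m\lambda$. So for some outcome the paths of the pairs have total length at least $\len(K)/2-m\lambda$. Each path has length at most $2h$, and each block has $M\ge\lambda/2$. Thus $\mathcal V\ge\frac\lambda4(\len(K)/2-m\lambda)$, which gives $\len(K)\le8\mathcal V/\lambda+2m$.

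\smallskip
Substituting in~\eqref{eq:split} yields $N\le4m+2\mathcal V+8\mathcal V/\lambda\le4+18\mathcal V/\lambda$.
\end{proof}

\subsection{The signal in one block}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:signal} for short blocks}]
Let $(x,y)$ be the state at the top, and note that $M\le\frac12$. A \emph{history} lists the points of the span where $X$ flips and the points where $Y$ flips. On histories with $i$ flips of $X$ and $j$ flips of $Y$, use product length measure divided by $i!\,j!$. The density of the history is $f=Re^{-I}$. Here $R\le1$ is the product of the rates of the flips, and $I\le2M$ is the integral of the total flip rate over the span.

Let $f_0=R_0e^{-I_0}$ be the density for two independent chains with rates $\mu_X(\cdot|y)$ and $\mu_Y(\cdot|x)$, started at $(x,y)$. For independent characters $S$ has mean zero, as we saw above. Hence
\[
\Exp S=\int S\,(f-f_0).
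\]
Corresponding rates differ by at most $\eta=\delta/\kappa$. So $|R-R_0|\le(i+j)\eta$ and $|e^{-I}-e^{-I_0}|\le2M\eta$.

If $S\ne0$, then $j\ge1$ and some flip of $X$ lies on the path from $a$ to $b$. This path has length $2h$ and is determined by the flips of $Y$. Such histories therefore have measure at most $\frac{M^j}{j!}\cdot\frac{2hM^{i-1}}{(i-1)!}$. Summing over $i+j=d+1$, the histories with $S\ne0$ and $d+1$ flips have measure at most $2h(2M)^d/d!$, where $d\ge1$. Since $f\le1$,
\[
\Exp S^2\le2h(e^{2M}-1)\le7hM .
\]
The histories with three or more flips contribute to $\Exp S$, in absolute value, at most
\[
\sum_{d\ge2}(d+2)\eta\cdot\frac{2h(2M)^d}{d!}\le8\eta hM^2\sum_{d\ge2}\frac{d+2}{d!}\le26\eta hM^2 .
\]

It remains to treat $i=j=1$. Write $f-f_0=(R-R_0)e^{-I}+R_0(e^{-I}-e^{-I_0})$. Here $S\neq0$ on a set of measure at most $2hM$, so the second term contributes at most $4\eta hM^2$ in absolute value. For the first term put $\zeta=1$ if $x=y$ and $\zeta=-1$ otherwise. There are three cases.
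\begin{itemize}
\item Neither flip is above the other. Both occur in state $(x,y)$, so $R=R_0$.
\item The flip of $Y$ is above the flip of $X$. Then $R-R_0=\zeta\mu_Y(y|x)\alpha_x$. The flips are on the same side of the top, so $S\in\{0,\zeta\}$. The contribution is nonnegative.
\item The flip of $X$ is above the flip of $Y$. Then $R-R_0=\zeta\mu_X(x|y)\beta_y$. If the flips are on the side of $A$, then $a$ lies below both of them. If they are on the other side, then $b$ does. In either case $S=\zeta$, and $S(R-R_0)e^{-I}\ge\kappa\delta/(2e)$.
\end{itemize}
The histories of the last kind have measure $\int(h-\age(p))\,dp\ge hM/2$, by Fact~\ref{fact:length}. Since $M\le3\kappa^2/2000$,
\[
\Exp S\ge\delta hM\Big(\frac\kappa{4e}-\frac{30M}\kappa\Big)\ge\frac{\kappa}{25}\,\delta hM .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:signal} for tall blocks}]
Here $A=\{a\}$ and $S=(X_a-X_b)(Y_a-Y_b)$, so $S^2\le1$. Given the top, the two leaves are independent and identically distributed. Thus $\Exp S=2\psi(h)$, where $\psi(t)$ is the covariance of $X$ and $Y$ on one lineage after elapsed time $t$. Let $\mathbf 1_{xy}$ be the indicator of a joint state and $p_{xy}$ its probability at time $t$. The generator $\mathcal L$ of the chain satisfies
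\begin{align*}
\mathcal LX&=\mu_X(0|0)(1-X)-\mu_X(1|1)X+\alpha_0\mathbf 1_{01}-\alpha_1\mathbf 1_{10},\\
\mathcal LY&=\mu_Y(0|0)(1-Y)-\mu_Y(1|1)Y+\beta_0\mathbf 1_{10}-\beta_1\mathbf 1_{01}.
\end{align*}
There are no simultaneous flips, so $\psi'=\Cov(\mathcal LX,Y)+\Cov(X,\mathcal LY)$. That is,
\[
\psi'=-\varrho\psi+\alpha_0p_{01}\Pr[Y=0]+\alpha_1p_{10}\Pr[Y=1]+\beta_0p_{10}\Pr[X=0]+\beta_1p_{01}\Pr[X=1],
\]
where $\varrho=\mu_X(0|0)+\mu_X(1|1)+\mu_Y(0|0)+\mu_Y(1|1)\le4$ and $\psi(0)=0$. The last four terms are nonnegative. Any state can be reached from any other by at most two flips. So for $t\ge\lambda/2$ every $p_{xy}$ is at least some $p_*=p_*(\kappa)>0$. As $h>\lambda$,
\[
\psi(h)\ge\int_{h-\lambda/2}^he^{-4(h-t)}\,\frac\delta2\,p_*^2\,dt\ge\frac{\lambda e^{-2\lambda}p_*^2}4\,\delta .\qedhere
\]
\end{proof}

\subsection{The lower bound}

Under $\Pr_0$ the root state is $(0,0)$ and both characters flip at rate $\frac12$. The law $\Pr_1$ is the same, except that $Y$ flips at rate $\frac12+\delta$ while $X\ne Y$. Then $\Pr_0\in\Ind$ and $\Pr_1\in\Aff(\delta,\kappa)$. The divergence between these laws can be much larger than $N_\delta$, because one change above a very large clade is highly informative. We therefore compare both with a third law, under which no such change occurs. We need one estimate, proved in Appendix~\ref{sec:chi}.

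\begin{fact}\label{fact:chi}
Let $P_0^t$ and $P_1^t$ be the transition matrices of the two chains. There is an absolute constant $C_0$ such that $\sum_{z'}P_0^t(z,z')^2/P_1^t(z,z')\le e^{C_0\delta^2}$ for all states $z$ and all $t>0$.
\end{fact}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:affinity}(ii)}]
Call the points of age at most $1$ \emph{young}. We give the tester more information, namely the states at all young points and at all older nodes. If the root is older than $1$, call the points of age exactly $1$ \emph{entries}. Otherwise there are no entries. Let $K$ now denote the set of young points with $\delta^2L(p)>1$. Let $m$ be the number of entries and $m'$ the number of entries in $K$.

Consider an entry $p$ and an age $t\in[\frac12,1]$. By Fact~\ref{fact:length}, the points of age $t$ below $p$ have total $L$ at least $L(p)/2$. So the subtree below $p$ contributes at least $\frac14\min\{1,\delta^2L(p)\}$ to $N_\delta$. Since $L(p)\ge1$, we obtain the first two of the bounds
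\begin{equation}\label{eq:counts}
\delta^2m\le4N_\delta,\qquad m'\le4N_\delta,\qquad\len(K)\le N_\delta .
\end{equation}
The third is immediate from the definition of $N_\delta$.

Let $E$ be the event that the state is $(0,0)$ throughout $K$, and put $\Pr_*=\Pr_0[\,\cdot\mid E]$. Under $\Pr_0$, any product of the spins $(-1)^{X_p}$ has nonnegative mean, being the parity sign of a Poisson number of flips. Expanding $\prod_p\frac12(1+(-1)^{X_p})$ shows that $X$ vanishes at $m'$ given points with probability at least $2^{-m'}$. The same holds for $Y$. The set $K$ contains every young ancestor of each of its points, and the total flip rate is $1$. Hence $\Pr_0[E]\ge4^{-m'}e^{-\len(K)}$, and
\begin{equation}\label{eq:kl0}
\KL(\Pr_*\|\Pr_0)=\log(1/\Pr_0[E])\le7N_\delta .
\end{equation}

Write $d\Pr_0/d\Pr_1=R_{\rm old}R_{\rm young}$, splitting at age $1$. The old part of the tree has at most $2m$ edges. Applying Fact~\ref{fact:chi} to each, from the entries upward, gives $\Exp_0R_{\rm old}\le e^{2mC_0\delta^2}$. By Jensen's inequality, \eqref{eq:counts} and~\eqref{eq:kl0},
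\[
\Exp_*\log R_{\rm old}\le\log\frac{\Exp_0R_{\rm old}}{\Pr_0[E]}\le(8C_0+7)N_\delta .
\]

In the young part, the rates of $\Pr_0$ and $\Pr_1$ differ only where $X\ne Y$. Under $\Pr_*$ this happens only outside $K$, where the characters still flip at rate $\frac12$. Let $\ell_*$ be the expected length under $\Pr_*$ of the set of young points with $X\neq Y$. Then
\[
\Exp_*\log R_{\rm young}=\big(\delta-\tfrac12\log(1+2\delta)\big)\ell_*\le\delta^2\ell_* .
\]
The young points outside $K$ split into subtrees $Q$, each containing all descendants of its points. If $Q$ reaches up to age $h$, then $\int_Q(h-\age(p))\,dp=\int_QL$, since both integrals measure the ancestor--descendant pairs in $Q$. There are two cases.
\begin{itemize}
\item $Q$ hangs from $K$ or from the root. It starts in state $(0,0)$, so $\Pr_*[X_p\ne Y_p]\le h-\age(p)$. Its contribution to $\ell_*$ is at most $\int_QL$.
\item $Q$ is the subtree below an entry outside $K$. Then $h=1$, and Fact~\ref{fact:length} gives $\len(Q)\le2\int_QL$.
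\end{itemize}
On every $Q$ we have $\delta^2L\le1$, so $\delta^2\ell_*\le2N_\delta$. Altogether,
\[
\KL(\Pr_*\|\Pr_1)=\KL(\Pr_*\|\Pr_0)+\Exp_*\log R_{\rm old}+\Exp_*\log R_{\rm young}\le(8C_0+16)N_\delta .
\]

Now take any tester, possibly randomized. One of its two answers has $\Pr_*$-probability at least $\frac12$. Let $G$ be the event that it gives this answer, and let $\Pr_i$ be the law under which the answer is wrong. By the data processing inequality,
\[
\KL(\Pr_*\|\Pr_i)\ge\tfrac12\log(1/\Pr_i[G])-\log2 .
\]
Therefore $\Pr_i[G]\ge\frac14e^{-CN_\delta}$ with $C=16C_0+32$.
\end{proof}

\appendix
\section{Proof of Claim~\ref{clm:rich}}\label{sec:rich}
It suffices to treat the countably many cases in which $O$ is a bounded open rectangle with rational corners, and $u,m$ are integers with $u$ larger than all ages in $O$. An individual alive at time $j-u$ has some probability $p>0$, not depending on $j$, that its descendants at time $j$ contain a copy with dating in $O$. These events are independent for different individuals, and the resulting copies are $u$-separated.

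Consider the event that at least $j$ individuals are alive at time $j-u$ but fewer than $m$ of them succeed. Its probability is at most $\Pr[\mathrm{Bin}(j,p)<m]$, which is summable in $j$. By the Borel--Cantelli lemma it occurs only finitely often. On survival the population grows exponentially almost surely, so its size at time $j-u$ is at least $j$ for all large $j$.\qed

\section{Proof of Fact~\ref{fact:chi}}\label{sec:chi}
Let $t\le1$. By data processing, the sum is at most $\Exp_0[d\Pr_0/d\Pr_1]$, computed for whole paths of duration $t$ from $z$. Put $a=\frac12$ and $b=\frac12+\delta$. Let $f_0$ and $f_1$ be the path densities, and let $f_2$ be the density when $Y$ flips at rate $a^2/b$ during disagreement. If a path spends time $t'$ in disagreement, then $f_0^2/f_1=f_2\exp(t'(a-b)^2/b)$. So the sum is at most $e^{2\delta^2}$.

Let $t\ge1$. All entries of $P_1^t$ are at least a positive absolute constant. If $\mathcal L_0$ and $\mathcal L_1$ are the generators, then
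\[
P_1^t-P_0^t=\int_0^tP_1^{t-u}(\mathcal L_1-\mathcal L_0)P_0^u\,du .
\]
Each row of $\mathcal L_1-\mathcal L_0$ sums to zero and has $\ell_1$ norm at most $2\delta$. Each entry of $P_0^u$ is within $e^{-u}$ of $\frac14$. So each entry of $P_1^t-P_0^t$ is at most $2\delta$ in absolute value. The sum equals
\[
1+\sum_{z'}\frac{(P_0^t(z,z')-P_1^t(z,z'))^2}{P_1^t(z,z')},
\]
which is $1+O(\delta^2)$.\qed

\end{document}
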